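\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb R}
\newcommand{\ones}{\mathds{1}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\dmax}{d_{\mathrm{max}}}
\newcommand{\That}{\widehat{T}}
\newcommand{\Atilde}{\widetilde{A}}
\newcommand{\AL}{A_{\mathrm L}}
\newcommand{\AR}{A_{\mathrm R}}

\title{Sparse factorization of the square all-ones matrix: \\ a short proof by swap matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the sequential doubly stochastic (SDS) factorization of the scaled all-ones matrix, due to Jiang, Nguyen, Uribe, and Ying. Each factor is a convex combination of the identity and a permutation, which we call a swap. On a vector that is constant on clusters, one swap leaves nothing for the later swaps to change. The product of the factors therefore telescopes to a weighted average of the swaps, and the theorem follows by counting swapped pairs. This average is the doubly stochastic hierarchically banded (DSHB) factor of the same authors, so one argument proves both factorizations. Finally, we extend both to clusters of arbitrary sizes.
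\end{abstract}

\section{Introduction}

We consider the averaging matrix $J := \frac1n \ones\ones\tran \in \reals^{n\times n}$ and its factorizations of the form
\begin{equation} \label{eq:factor}
    J = J_0 A J_0, \qquad J_0 := J_1 \oplus \cdots \oplus J_\tau, \qquad J_k := \tfrac{1}{n_k}\ones\ones\tran \in \reals^{n_k\times n_k},
\end{equation}
where $n = n_1 + \cdots + n_\tau$ and $A$ is sparse. Such a factorization lets $n$ agents, grouped into clusters of sizes $n_1,\ldots,n_\tau$, compute their exact average. They average within clusters, communicate across clusters according to $A$, and average within clusters once more.

Earlier sparse factorizations of $J$ rest on either a multiplicative or an additive decomposition of~$n$. The multiplicative ones include De Bruijn matrices \cite{trefois}, one-peer hyper-cubes \cite{shi}, one-peer exponential graphs \cite{ying}, and $p$-peer hyper-cuboids \cite{nguyen}. They give sparse exact factorizations only when the prime factors of $n$ are small.

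The additive ones work for every $n$. Takezawa, Sato, Bao, Niwa, and Yamada \cite{takezawa} form clusters from the digits of $n$ and join them in successive rounds. Jiang, Nguyen, Uribe, and Ying \cite{jiang} allow more general cluster sizes and give three choices of $A$ in \eqref{eq:factor}: the reduced hierarchically banded (RHB), doubly stochastic hierarchically banded (DSHB), and sequential doubly stochastic (SDS) factors. Their development culminates in the SDS theorem \cite[Theorem~3]{jiang}, where $A$ is a product of symmetric, doubly stochastic matrices with at most two nonzeros per row.

We know of two earlier arguments for that theorem. The proof in \cite{jiang} is a backward induction that establishes \eqref{eq:factor} for every trailing partition $(n_k,\ldots,n_\tau)$, by evaluating the blocks of a partitioned product in the base case and again in the inductive step. For the binary partition, \cite[\S4.2]{takezawa} explains the construction by saying that round $k$ gives cluster $k$ the global average. This is stated there without a calculation; see also the comments in \cite[\S5]{jiang} and \cite[\S2]{nguyen}. It can be completed by an induction with two invariants: the remaining clusters stay constant, and their joint average stays equal to the global one.

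\paragraph{Contributions}
We prove the SDS theorem without passing through a smaller partition or computing an intermediate average. The proof consists of one telescoping sum and one count, and it uses no outside result. It also shows more: the right SDS factor $\AR$ satisfies
\[
    \AR J_0 = \Big(\frac{n_1}{n}P_1 + \cdots + \frac{n_\tau}{n}P_\tau\Big) J_0
\]
for explicit permutation matrices $P_k$, and the matrix in parentheses is the DSHB factor. We then recover the other factorization results of \cite{jiang}, with small corrections to the nonzero counts, and remove the restriction on the cluster sizes.

The factors themselves are due to \cite{takezawa,jiang}, and our tools are classical. Convex combinations of the identity and a transposition are the $T$-transforms of majorization theory \cite{marshall}, the telescoping weights are those of stick-breaking (see, e.g., \cite{sethuraman}), and block sums underlie quotient matrices \cite{brouwer}. What we add is the observation that an earlier swap absorbs all later ones, and the identity above that results from it.

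\paragraph{Notation}
We write $[n] := \{1,\ldots,n\}$, $\ones$ for the all-ones vector, $e_v$ for the $v$th unit vector, and $\oplus$ for the direct sum. A matrix is doubly stochastic if it is nonnegative and its rows and columns sum to one. The number of nonzeros of $A$ is $\nnz(A)$, and the largest number of nonzeros in one row is $\dmax(A)$.

\paragraph{Outline}
Section~\ref{sec:swap} expresses the factors through swap matrices, and Section~\ref{sec:sds} proves the SDS theorem. The rest is not needed for that proof: Section~\ref{sec:hb} treats the DSHB and RHB factorizations, Section~\ref{sec:app} turns to decentralized averaging with arbitrary clusters, and Section~\ref{sec:conclusion} concludes.

\section{Swap matrices} \label{sec:swap}

As in \cite{jiang}, fix positive integers $n_1,\ldots,n_\tau$ with sum $n$ such that
\begin{equation} \label{eq:partition}
    n_k \geq m_k := n_{k+1} + \cdots + n_\tau \quad \text{for all } k \in [\tau].
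\end{equation}
Here $m_\tau = 0$, and we set $m_0 := n$, so that $m_{k-1} = m_k + n_k$. Split $[n]$ into consecutive intervals $C_1,\ldots,C_\tau$ of lengths $n_1,\ldots,n_\tau$, called \emph{clusters}. Let $R_k := C_{k+1}\cup\cdots\cup C_\tau$ be the set of the last $m_k$ indices. The $(k,\ell)$-\emph{block} of an $n\times n$ matrix is its submatrix with rows $C_k$ and columns $C_\ell$.

Written out, the $T$-factors of \cite[(16), (17), (21)]{jiang} are
\begin{equation} \label{eq:T}
    T^{(k)} := \left[\begin{array}{cc|c}
        \frac{m_k}{m_{k-1}} I_{m_k} & 0 & \frac{n_k}{m_{k-1}} I_{m_k} \\
        0 & I_{n_k-m_k} & 0 \\ \hline
        \frac{n_k}{m_{k-1}} I_{m_k} & 0 & \frac{m_k}{m_{k-1}} I_{m_k}
    \end{array}\right], \qquad
    \That^{(k)} := I_{n-m_{k-1}} \oplus T^{(k)}, \qquad k \in [\tau].
\end{equation}
Blocks of size zero are omitted, so $T^{(\tau)} = I_{n_\tau}$.

\begin{definition}[Swap matrices]
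For $k\in[\tau]$, the \emph{swap} $P_k$ is the $n\times n$ permutation matrix that exchanges $v$ and $v-n_k$ for every $v\in R_k$ and fixes all other indices. In particular, $P_\tau = I$.
\end{definition}

By \eqref{eq:partition}, the indices $v-n_k$ are the first $m_k$ elements of $C_k$. Thus the exchanged pairs are disjoint, $P_k$ is symmetric, and \eqref{eq:T} says exactly that
\begin{equation} \label{eq:T-swap}
    m_{k-1}\That^{(k)} = m_k I + n_k P_k.
\end{equation}
We will compare the product of the matrices $\That^{(k)}$ with the weighted average
\begin{equation} \label{eq:S}
    S := \frac1n \sum_{k=1}^\tau n_k P_k.
\end{equation}

\section{Sequential doubly stochastic factorization} \label{sec:sds}

The left and right SDS factors are
\[
    \AL := \That^{(1)}\That^{(2)}\cdots\That^{(\tau)}, \qquad
    \AR := \That^{(\tau)}\cdots\That^{(2)}\That^{(1)}.
\]
Section~\ref{sec:example} shows the idea on a small example, and Section~\ref{sec:general} gives the proof.

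\subsection{A three-block example} \label{sec:example}

Let $(n_1,n_2,n_3) = (4,2,1)$. In cycle notation, $P_1 = (1\,5)(2\,6)(3\,7)$ and $P_2 = (5\,7)$. If $x = (a,a,a,a,b,b,c)\tran$, then $P_1x = (b,b,c,a,a,a,a)\tran$, and $P_2$ fixes this vector. Hence
\[
    \AR x = \frac{I+2P_2}{3}\cdot\frac{3I+4P_1}{7}\,x = \frac{I + 2P_2 + 4P_1}{7}\,x = Sx.
\]
Moreover, the $(k,\ell)$-block of
\[
    7S = \left[\begin{array}{cccc|cc|c}
        3 & & & & 4 & & \\
        & 3 & & & & 4 & \\
        & & 3 & & & & 4 \\
        & & & 7 & & & \\ \hline
        4 & & & & 1 & & 2 \\
        & 4 & & & & 3 & \\ \hline
        & & 4 & & 2 & & 1
    \end{array}\right]
\]
sums to $n_kn_\ell$, which is its number of entries. Averaging each block therefore turns $7S$ into the all-ones matrix.

\subsection{The general case} \label{sec:general}

The following is \cite[Theorem~3]{jiang}, together with the additional identities \eqref{eq:product-sum}.

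\begin{theorem}[SDS factorization] \label{thm:sds}
For every partition satisfying \eqref{eq:partition}, the matrices $T^{(k)}$ and $\That^{(k)}$ are symmetric and doubly stochastic, $\AL$ and $\AR$ are doubly stochastic, and
\begin{equation} \label{eq:sds}
    J_0 \AL J_0 = J_0 \AR J_0 = J.
\end{equation}
More precisely,
\begin{equation} \label{eq:product-sum}
    \AR J_0 = S J_0 \qquad\text{and}\qquad J_0 S J_0 = J.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:T-swap}, $\That^{(k)}$ is a convex combination of two symmetric permutation matrices. So it is symmetric and doubly stochastic, as is its direct summand $T^{(k)}$. Hence $\AR$ and $\AL = \AR\tran$ are doubly stochastic, and \eqref{eq:sds} follows from \eqref{eq:product-sum} and transposition.

\emph{The product telescopes.} Let $B_k := \That^{(\tau)}\cdots\That^{(k+1)}$, so that $B_0 = \AR$ and $B_\tau = I$. Every column of $J_0$ is constant on $C_k$, and $P_k$ fills the positions in $R_k$ with entries taken from $C_k$. So every column of $P_kJ_0$ is constant on $R_k$. For $\ell>k$, the swap $P_\ell$ moves only indices in $R_k$, so these columns are fixed by $P_\ell$ and hence by $\That^{(\ell)}$. Thus $B_kP_kJ_0 = P_kJ_0$, and \eqref{eq:T-swap} gives
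\[
    m_{k-1}B_{k-1}J_0 = B_k(m_kI + n_kP_k)J_0 = m_kB_kJ_0 + n_kP_kJ_0.
\]
Summing over $k\in[\tau]$, with $m_0=n$ and $m_\tau=0$, yields $n\AR J_0 = nSJ_0$.

\emph{The block sums agree.} Multiplying a matrix by $J_0$ on both sides replaces each entry by the mean of its block. It therefore suffices to show that $S$ and $J$ have the same block sums. For $k<\ell$, the only swap that exchanges indices between $C_k$ and $C_\ell$ is $P_k$, and it exchanges $n_\ell$ such pairs. So the $(k,\ell)$- and $(\ell,k)$-blocks of $S$ each sum to $n_kn_\ell/n$, as do those of $J$. The diagonal block sums then agree too, because every row of $S$ and of $J$ sums to one.
\end{proof}

The telescoping sum has a probabilistic reading. In round $k$, independently perform the swap $P_k$ with probability $n_k/m_{k-1}$. On a vector that is constant on clusters, only the first swap performed has any effect, and that swap is $P_k$ with probability
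\[
    \frac{m_1}{m_0}\cdots\frac{m_{k-1}}{m_{k-2}}\cdot\frac{n_k}{m_{k-1}} = \frac{n_k}{n}.
\]

For completeness, we record the sparsity of the factors. The counting recursion below is that of \cite[Corollary~4]{jiang}.

\begin{corollary} \label{cor:count}
We have $\nnz(T^{(k)}) = n_k + 3m_k$ for $k\in[\tau]$, and $\dmax(T^{(k)}) = 2$ for $k<\tau$. Also,
\[
    \nnz(\AL) = \nnz(\AR) = \sum_{k=1}^\tau (2^k-1)n_k, \qquad \dmax(\AL) = \tau, \qquad \dmax(\AR) = 2^{\tau-1}.
\]
\end{corollary}

\begin{proof}
The claims on $T^{(k)}$ can be read from \eqref{eq:T}. Let $U_k$ be the principal submatrix of $B_k$ on $R_k$, so that $U_0 = \AR$ and $U_{\tau-1} = I_{n_\tau}$. For $k\in[\tau-1]$ and $\beta := n_k/m_{k-1} \in (0,1)$,
\[
    U_{k-1} = (I_{n_k}\oplus U_k)\,T^{(k)} =
    \begin{bmatrix} (1-\beta)I_{m_k} & 0 & \beta I_{m_k} \\ 0 & I_{n_k-m_k} & 0 \\ \beta U_k & 0 & (1-\beta)U_k \end{bmatrix}.
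\]
Passing from $U_k$ to $U_{k-1}$ doubles the largest number of nonzeros in a row and adds one to the largest number in a column. This gives both values of $\dmax$, since $\AL=\AR\tran$. Finally, $\nnz(U_{k-1}) = m_{k-1} + 2\,\nnz(U_k)$, so $\nnz(\AR) = \sum_{k=1}^\tau 2^{k-1}m_{k-1} = \sum_{k=1}^\tau (2^k-1)n_k$.
\end{proof}

The value of $\nnz(T^{(k)})$ printed in \cite{jiang} is $n_k+2m_k$, which misses one of the four corner blocks of \eqref{eq:T}.

\section{Hierarchically banded factorizations} \label{sec:hb}

Unrolling \cite[Definition~1]{jiang}, a symmetric $n \times n$ matrix is \emph{hierarchically banded} when its nonzeros above the diagonal occur only at positions $(v-n_k,v)$ with $k\in[\tau]$ and $v\in R_k$. These are the pairs exchanged by the swaps.

\subsection{The DSHB factorization}

Algorithm~2 of \cite{jiang} defines a sequence of matrices $\Atilde^{(k)}$ as follows. The last is $\Atilde^{(\tau)} = I_{n_\tau}$. For $k<\tau$, the matrix $\Atilde^{(k)}$ is $T^{(k)}$ with its lower right block $\frac{m_k}{m_{k-1}}I_{m_k}$ replaced by $\frac{m_k}{m_{k-1}}\Atilde^{(k+1)}$. The DSHB factor is $A_{\mathrm{DSHB}} := \Atilde^{(1)}$.

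\begin{theorem}[DSHB factorization] \label{thm:dshb}
We have $A_{\mathrm{DSHB}} = S$. This matrix is hierarchically banded and satisfies \eqref{eq:factor}, and every $\Atilde^{(k)}$ is doubly stochastic. Moreover, $\nnz(S) = \sum_{k=1}^\tau(2k-1)n_k$ and $\dmax(S) = \tau$.
\end{theorem}

\begin{proof}
Outside the positions $R_k\times R_k$, the matrix $\sum_{j>k}n_jP_j$ agrees with $m_kI$. Inside them, $P_k$ vanishes. By \eqref{eq:T-swap}, the principal submatrices
\[
    \Big(\frac{1}{m_{k-1}}\sum_{j\geq k}n_jP_j\Big)\Big|_{R_{k-1}\times R_{k-1}}, \qquad k\in[\tau],
\]
therefore obey the recursion that defines $\Atilde^{(k)}$, and the last of them is $I_{n_\tau}$. So they are the matrices $\Atilde^{(k)}$, and $A_{\mathrm{DSHB}} = S$. Each is a convex combination of permutation matrices, because $P_j$ permutes $R_{k-1}$ for $j\geq k$. The banded structure is visible in \eqref{eq:S}, and \eqref{eq:factor} is part of \eqref{eq:product-sum}.

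The term $P_\tau = I$ fills the diagonal of $S$, and different swaps exchange different pairs. Hence $\nnz(S) = n + 2\sum_{k=1}^\tau m_k = \sum_{k=1}^\tau(2k-1)n_k$. A combination of $\tau$ permutation matrices has at most $\tau$ nonzeros per row, and a row of $S$ indexed by $C_\tau$ has one in every cluster.
\end{proof}

This is \cite[Theorem~2]{jiang}, except that the count $\sum_k kn_k$ printed there covers only the entries on and above the diagonal. The matrix in Section~\ref{sec:example} has $15$ nonzeros, of which $11$ are of that kind.

\subsection{The RHB factorization}

Let $f_k$ be the first index of $C_k$. The RHB factor derived in \cite[\S3]{jiang} is the following symmetric matrix $A_{\mathrm{RHB}}$. Its diagonal entry at $f_k$ is $\alpha_k := n_k^2/n - n_k + 1$, and its other diagonal entries are one. Above the diagonal, it has the entry $n_kn_\ell/n$ at $(f_\ell-n_k,f_\ell)$ for each $k<\ell$, and zeros elsewhere. The next statement is \cite[Theorem~1]{jiang}, with a necessary exception at $n=4$ added.

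\begin{theorem}[RHB factorization]
The matrix $A_{\mathrm{RHB}}$ is hierarchically banded and satisfies \eqref{eq:factor}. Moreover, $\nnz(A_{\mathrm{RHB}}) \leq n+\tau(\tau-1)$ and $\dmax(A_{\mathrm{RHB}}) \leq \tau$. Both are equalities unless $n=4$ and some $n_k=2$.
\end{theorem}

\begin{proof}
By definition, every $(k,\ell)$-block sums to $n_kn_\ell/n$, including when $k=\ell$. This gives \eqref{eq:factor}. The nonzero positions are among those of $S$, which gives the banded structure and the bound on $\dmax$. There are $\tau(\tau-1)$ nonzeros off the diagonal, and $\tau-1$ of them lie in row $f_\tau$. So the bound on $\nnz$ holds, and both bounds are attained if no $\alpha_k$ vanishes. If $\alpha_k=0$, then $n(n_k-1) = n_k^2$. Since $n_k-1$ and $n_k$ are coprime, this forces $n_k=2$ and $n=4$.
\end{proof}

\section{Application in decentralized averaging} \label{sec:app}

Suppose the agents have averaged within their clusters. By Theorems~\ref{thm:sds} and~\ref{thm:dshb}, one round with $A_{\mathrm{DSHB}}$ and the $\tau-1$ one-peer rounds $\That^{(1)},\ldots,\That^{(\tau-1)}$ then produce the same value at every agent. The two protocols are different schedules for one computation.

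When the clusters are dictated by hardware, condition \eqref{eq:partition} may fail. It already fails for three clusters of equal size. The proof of Theorem~\ref{thm:sds} still applies if an agent of $C_k$ may serve several agents of $R_k$. For any positive integers $n_1,\ldots,n_\tau$, choose maps $\pi_k\colon R_k\to C_k$ under which each $u\in C_k$ has $d_u\leq\lceil m_k/n_k\rceil$ preimages, and set
\begin{equation} \label{eq:P-general}
    P_k := I - \sum_{v\in R_k}(e_v - e_{\pi_k(v)})(e_v - e_{\pi_k(v)})\tran.
\end{equation}
Under \eqref{eq:partition}, the choice $\pi_k(v) = v-n_k$ gives back the swaps.

\begin{theorem}[Arbitrary cluster sizes]
Define $\That^{(k)}$ and $S$ by \eqref{eq:T-swap}, \eqref{eq:S}, and \eqref{eq:P-general}, without assuming \eqref{eq:partition}. These matrices are symmetric and doubly stochastic, $\dmax(\That^{(k)})\leq 1+\lceil m_k/n_k\rceil$, and \eqref{eq:sds} and \eqref{eq:product-sum} hold.
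\end{theorem}

\begin{proof}
Each $P_k$ is symmetric with unit row sums, and its off-diagonal nonzeros are ones at $(v,\pi_k(v))$ and $(\pi_k(v),v)$ for $v\in R_k$. This gives the bound on $\dmax$. The diagonal of $P_k$ is $0$ on $R_k$, is $1-d_u$ at $u\in C_k$, and is $1$ elsewhere. So the only entries of $m_{k-1}\That^{(k)}$ and $nS$ whose sign is in question are the diagonal entries at $u\in C_k$. In both matrices they equal $m_k - n_k(d_u-1)$, which is positive because $d_u-1<m_k/n_k$.

For $v\in R_k$, row $v$ of $P_k$ is $e_{\pi_k(v)}\tran$, so the columns of $P_kJ_0$ are constant on $R_k$. By \eqref{eq:P-general}, they are fixed by $P_\ell$ for $\ell>k$. Also, for $k<\ell$, the $(k,\ell)$-block of $P_j$ sums to $n_\ell$ if $j=k$ and is zero otherwise. Apart from symmetry and unit row sums, these are the only properties of the swaps used to derive \eqref{eq:sds} and \eqref{eq:product-sum} in the proof of Theorem~\ref{thm:sds}.
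\end{proof}

\section{Conclusion} \label{sec:conclusion}

We have derived the SDS factorization from the relation $P_\ell P_kJ_0 = P_kJ_0$ for $k<\ell$. It turns the product of the $T$-factors into a weighted average of swaps, whose block sums are found by counting pairs. That average is the DSHB factor, so the two factorizations share one proof. The condition $n_k\geq m_k$ serves only to give each agent at most one partner per round.

\end{document}
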